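# CLT-Optimal Unbiased Estimators for Linear System Identification, and When They Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instance-specific rate that asymptotic normality predicts for identifying a linear dynamical system equals the Cramér–Rao bound under Gaussian noise. That bound concerns unbiased estimators, and least squares is biased. We ask whether unbiased estimators exist when the noise covariance is unknown, and whether they attain the rate. Existence turns out to depend on the initial states. Given $m$ sufficiently long trajectories in dimension $d\ge 2m+2$, the dynamics matrix has an unbiased estimator if and only if the initial states are linearly dependent. In particular, a single trajectory must start at rest. More generally, all polynomials of degree $p$ in the dynamics matrix are estimable if and only if $p$ is at most $m$ minus the rank of the initial states. For trajectories started at rest, we give closed-form, exactly unbiased estimators whose risk is within a factor $1+\varepsilon$ of the CLT risk in every norm at once. The burn-in is linear in $d$ for many trajectories, and linear up to logarithms for stable dynamics.

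## 1. Introduction

Finite-sample system identification has recently moved from minimax rates to rates that are correct for each problem instance. Zhou and Tu [1] take the central limit theorem (CLT) for ordinary least squares (OLS) as the benchmark. They show that OLS meets it in Frobenius norm, and up to a factor $\log^2 d$ in operator norm, where $d$ is the state dimension. On the strongly anisotropic instances that motivate their work, the Frobenius guarantee needs a burn-in of order $d^3$.

Under Gaussian noise, the CLT covariance is also the inverse Fisher information at every sample size. It therefore bounds from below the covariance of every unbiased estimator. This says nothing about OLS, whose bias is classical [2]. Nor is it clear that the bound applies to anything, since with one trajectory and an unknown noise covariance there is no evident unbiased estimator.

We show that existence hinges on a convention of [1] that looks harmless, namely $x_0=0$. From one trajectory started at rest, of length $O(d)$, the dynamics matrix can be estimated without bias, whether or not it is stable. From one trajectory started at any other known point, in dimension $d\ge4$, this is impossible at every length. Both facts follow from one counting rule: each trajectory at rest allows exactly one more polynomial degree to be estimated.

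We then show that unbiasedness costs almost nothing in the two regimes of [1], many trajectories and stable dynamics. Our estimators attain the CLT risk in all norms simultaneously, with no logarithmic loss in the risk and with a burn-in that is linear or nearly linear in $d$.

Both sides rest on one observation. A trajectory conditioned on its endpoints cannot distinguish an eigenvalue from its reciprocal, so the missing information must come from the endpoints. For the construction, we extract independent Gaussian bridges from the data and use the start at rest to cancel their bias exactly. For the impossibility result, we use harmonic analysis on a Grassmannian.

Section 2 sets up the problem and Section 3 states the results. Section 4 defines the estimators and explains the arguments, and Section 5 lists open questions. Appendices A–D contain the proofs.

### 1.1. Related Work

Non-asymptotic bounds for OLS appear in [3, 4] for one trajectory and in [5] for many. Cramér–Rao and van Trees bounds for linear systems are developed in [6]. The closest work is [1], with which we compare in Section 3.

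Most work on bias reduces it without removing it. The leading bias term for vector autoregressions is computed in [7]. Mikusheva and Sølvsten [8] show that OLS bias can dominate when there are many weakly exogenous regressors, and they correct it asymptotically. Online debiasing [9] treats sparse autoregressions. For i.i.d. data, Chang and Kuchibhotla [10] obtain asymptotically normal regression contrasts when $d\log^2 n=o(n)$. For scalar autoregressions there are median-unbiased estimators [11], numerically constructed nearly unbiased ones [12], and unbiased ones that use a random stopping time [13]. We know of no earlier criterion for exact unbiased estimation of a dynamics matrix at a fixed horizon.

Three of our ingredients have precedents. Conditioning on a subsequence of an autoregression to obtain exact regression theory is due to Ogawara [14]; see also [15]. Averaging cross-sectional regressions over time is the method of Fama and MacBeth [16]. The determinants in Appendix C are the classical highest weight vectors for functions on a Grassmannian [17].

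## 2. Background and Problem Statement

We observe $m$ independent trajectories $(x^{(i)}_t)_{t=1}^{T+1}$ in $\mathbb R^d$ of
$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathsf N(0,\Sigma).$$
Both $A$ and $\Sigma\succ0$ are unknown. The initial states $x_0^{(i)}$ are known and deterministic. They are zero except in Theorem 3.1, its discussion and its proof. Put
$$\Sigma_t:=\sum_{j=0}^{t-1}A^j\Sigma (A^j)^\top,\qquad \Gamma_T:=\frac1T\sum_{t=1}^T\Sigma_t .$$
The letters $C,c$ denote positive universal constants that may change from line to line.

### 2.1. The CLT Risk as a Cramér–Rao Bound

The Gaussian approximation to the OLS error identified in [1] is
$$\Delta_\star:=(mT)^{-1/2}\,\Sigma^{1/2}Z\,\Gamma_T^{-1/2},\qquad V_\star:=\operatorname{Cov}(\operatorname{vec}\Delta_\star)=\frac{\Gamma_T^{-1}\otimes\Sigma}{mT},$$
where $Z$ is a $d\times d$ matrix of i.i.d. standard normal entries. The *CLT risk* in a seminorm $\|\cdot\|$ is $\gamma:=\mathbb E\|\Delta_\star\|^2$. For the Frobenius and operator norms,
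$$\gamma_F=\frac{\operatorname{tr}\Sigma\;\operatorname{tr}\Gamma_T^{-1}}{mT},\qquad 
\gamma_{\rm op}\asymp\frac{\|\Sigma\|_{\rm op}\operatorname{tr}\Gamma_T^{-1}+\operatorname{tr}\Sigma\;\|\Gamma_T^{-1}\|_{\rm op}}{mT},$$
the second by [1, Proposition 2.1].

The score for $A$ is $\sum_{i,t}\Sigma^{-1}w_t^{(i)}x_t^{(i)\top}$, and its vectorization has covariance $V_\star^{-1}$. By the Cramér–Rao inequality, every unbiased estimator with finite variance satisfies
$$\operatorname{Cov}(\operatorname{vec}\hat A)\succeq V_\star. \tag{2.1}$$

### 2.2. Estimability

Call a real function $q(A)$ *estimable on* $\mathcal A\subseteq\mathbb R^{d\times d}$ if some measurable function of the data is integrable, with mean $q(A)$, for every $A\in\mathcal A$ and every $\Sigma\succ0$.

> **Goal 1:** Determine when the entries of $A$, and polynomials in them, are estimable.

> **Goal 2:** Find unbiased estimators with $\mathbb E\|\hat A-A\|^2\le(1+\varepsilon)\gamma$ in every seminorm, after a short burn-in.

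When $A$ has spectral radius less than one, we measure its stability by
$$\tau:=\min\{t\ge1:\ \|\Sigma_\infty^{-1/2}A^t\Sigma_\infty^{1/2}\|_{\rm op}\le 1/4\}.$$
This quantity does not depend on the coordinates. The proof of [1, Proposition 4.5] shows that it is at most twice the burn-in time $\kappa(A)$ used there.

## 3. Main Results

We begin with Goal 1.

**Theorem 3.1 (Existence).** *Let the initial states span a subspace of dimension $r$.*

*(i) Possibility: If $T\ge18d+26$, then every polynomial of degree at most $m-r$ in the entries of $A$ is estimable on $\mathbb R^{d\times d}$, with finite variance.*

*(ii) Impossibility: Let $d\ge2m+2$, and let $u_{r+1},\dots,u_{m+1}$ be orthonormal vectors orthogonal to the initial states. For every $T$, the polynomial*
$$q(A)=\prod_{j=r+1}^{m+1}u_j^\top Au_j,$$
*which has degree $m-r+1$, is not estimable on any nonempty open set.*

Thus, when $d\ge 2m+2$ and $T\ge18d+26$, the matrix $A$ has an unbiased estimator exactly when the initial states are linearly dependent. One trajectory suffices from rest. From linearly independent initial states, at least $(d-1)/2$ trajectories are needed, and $d$ suffice by regressing the first step on the initial states. The rule also restricts what can be done from rest. With $m=1$ and $d\ge4$, both $A_{11}$ and $A_{22}$ are estimable, but their product is not.

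Part (ii) holds even if $A$ is known to lie in a small ball of stable matrices. It does need $\Sigma$ to be unknown (Remark 4.3).

We turn to Goal 2, with all trajectories started at rest. Section 4 defines two estimators, $\hat A^{\rm cs}$ and $\hat A^{\rm br}$. They are built from least-squares fits, and their tuning depends only on $(m,T,d,\varepsilon)$.

**Theorem 3.2 (CLT optimality).** *Let $\varepsilon\in(0,1)$ and $\lambda:=\log(3mT)$. Consider either of the following cases.*

*(i) Many trajectories: $\hat A=\hat A^{\rm cs}$, both $A$ and $T\ge 1$ are arbitrary, and*
$$m\ge C\varepsilon^{-3}\big(d+\log(1/\varepsilon)\big).$$

*(ii) Stable dynamics: $\hat A=\hat A^{\rm br}$, $m\ge1$ is arbitrary, $A$ is stable, and*
$$T\ge C\varepsilon^{-2}\tau\lambda,\qquad mT\ge C\varepsilon^{-3}\tau\lambda(d+\lambda).$$

*Then, for every seminorm on $\mathbb R^{d\times d}$,*
$$\mathbb E\|\hat A-A\|^2\le(1+\varepsilon)\,\mathbb E\|\Delta_\star\|^2. \tag{3.1}$$
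*In both cases the estimator is exactly unbiased at every pair $(A,\Sigma)$, stable or not.*

Apply (3.1) to the seminorms $|\langle M,\cdot\rangle|$ and combine it with (2.1). This gives
$$V_\star\preceq\operatorname{Cov}(\operatorname{vec}\hat A)\preceq(1+\varepsilon)V_\star .$$
So, instance by instance and at finite sample size, the CLT covariance is the best possible unbiased covariance up to a factor $1+\varepsilon$.

For Gaussian noise and fixed $\varepsilon$, Theorem 3.2 improves on the guarantees of [1] in three ways.

- The worst-case Frobenius burn-in falls from $d^3$ to $d$, up to logarithms in case (ii).
- The operator norm bound loses its factor $\log^2d$, and $m$ need not grow with $T$ in case (i).
- The same bound covers all Schatten norms, weighted norms and individual entries.

On the other hand, [1] treats OLS itself, allows non-Gaussian noise, and has $\varepsilon^{-2}$ in its Frobenius burn-in where we have $\varepsilon^{-3}$.

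## 4. Proof Ideas: Key Constructions and Technical Tools

Throughout, $\delta:=\varepsilon/20$.

### 4.1. Extracting Independent Bridges

Fix integers $\ell\ge1$ and $k\ge3\ell$. Cut each trajectory into the *cells* $[jk,(j+1)k]$ contained in $[0,T+1]$. Set aside the first cell of the first trajectory. We call it the *anchor* and denote its states by $y_0=0,y_1,\dots,y_k$. Assume that the number of remaining cells satisfies
$$N:=m\lfloor (T+1)/k\rfloor-1\ge6d+8. \tag{4.1}$$

For $0\le t\le k$, let the rows of $X_t\in\mathbb R^{N\times d}$ be the states of these cells at offset $t$. Put $n:=N-2d$. As a measurable function of $(X_0,X_k)$, choose $U\in\mathbb R^{N\times n}$ with orthonormal columns such that $U^\top X_0=U^\top X_k=0$. Define
$$B_t:=U^\top X_t\in\mathbb R^{n\times d}.$$
A *bridge* $(b_t)_{t=0}^k$ is a trajectory of the system conditioned on $x_0=x_k=0$.

**Lemma 4.1.** *The rows of $(B_t)_{t=0}^k$ are $n$ independent bridges, and they are independent of the anchor.*

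### 4.2. Cancelling the Bias with the Anchor

Regression across independent bridges is an ordinary Gaussian regression. However, the pinned endpoint shifts its coefficient. With $s=k-t$ and $K_s:=\Sigma(A^{s-1})^\top\Sigma_s^{-1}$,
$$\hat F_t:=B_{t+1}^\top B_t(B_t^\top B_t)^{-1}\quad\text{has mean}\quad A-K_sA^s. \tag{4.2}$$
For $s\ge\ell$, the start at rest gives $\mathbb E[y_sy_\ell^\top]=A^{s-\ell}\Sigma_\ell$. The missing term therefore factors as
$$K_sA^s=K_s\cdot\mathbb E[y_sy_\ell^\top]\cdot J,\qquad J:=\Sigma_\ell^{-1}A^\ell. \tag{4.3}$$
Both outer factors can be estimated from bridges. The matrix $K_s$ is a product of backward regression coefficients, and $-J$ is a block of a precision matrix.

Let $h:=\lfloor n/2\rfloor\ge 2d+4$. Let $B_t'$ and $B_t''$ consist of the first $h$ and the last $h$ rows of $B_t$. With $Y:=[B''_\ell\ \ B''_{2\ell}]\in\mathbb R^{h\times2d}$, put
$$\hat G_j:=B_j'^\top B'_{j+1}(B_{j+1}'^\top B'_{j+1})^{-1},\qquad \hat K_s:=\hat G_1\cdots\hat G_{s-1},\qquad \hat J:=-(h-2d-1)\big[(Y^\top Y)^{-1}\big]_{21}.$$
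Here $\hat K_1=I$, and the subscript $21$ denotes the lower left $d\times d$ block. With $\mathcal T:=\{\ell,\dots,k-\ell\}$, the *bridge estimator* is
$$\hat A^{\rm br}:=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\hat F_t+\frac1{|\mathcal T|}\sum_{s\in\mathcal T}\hat K_s\,y_sy_\ell^\top\hat J. \tag{4.4}$$

**Proposition 4.2.** *Under (4.1), $\hat A^{\rm br}$ has mean $A$ and finite variance for every $A$ and every $\Sigma\succ0$.*

For Theorem 3.2(ii) we fix a large universal constant $C_0$ and take
$$k=\Big\lfloor\min\Big\{\delta T,\ \frac{\delta^2mT}{C_0(d+\lambda)}\Big\}\Big\rfloor,\qquad \ell=\lfloor\delta k\rfloor. \tag{4.5}$$

After centering, the first sum in (4.4) is a martingale with nearly the CLT covariance. The second sum looks dangerous, because $y_sy_\ell^\top$ estimates a $d\times d$ matrix from one sample. But $\hat K_s$ contains a long product of orthogonal projections. For stable dynamics this product contracts exponentially, which makes the second sum negligible.

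**Remark 4.3.** The bridges have the same law whatever the initial states. If $\Sigma$ is known, then $\Sigma\hat J$ with $\ell=1$ is therefore unbiased for $A$ from any start. If $\Sigma$ is unknown and $A$ is stable, the first sum in (4.4) has bias exponentially small in $\ell$ from any start. Theorem 3.1(ii) rules out only exact unbiasedness.

### 4.3. Many Trajectories

With many trajectories we can regress across them directly. Since $\Sigma_t$ may vary greatly with $t$, the regressions must be combined with matrix weights.

Let $\Omega_t$ be the average of $x_tx_t^\top$ over the first $m_0:=\lceil\delta m\rceil$ trajectories, and let $\Omega:=\sum_{t=1}^T\Omega_t$. Let the rows of $\mathbf X_t$ be the states at time $t$ of the other $m_1:=m-m_0$ trajectories. The *cross-sectional estimator* is
$$\hat A^{\rm cs}:=\sum_{t=1}^T\mathbf X_{t+1}^\top\mathbf X_t(\mathbf X_t^\top\mathbf X_t)^{-1}\,\Omega_t\Omega^{-1}. \tag{4.6}$$
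The weights sum to $I$ and are independent of the regressions, so the error is exactly a martingale.

For both estimators, the martingale increments are conditionally Gaussian. We can thus compare the martingale with $\Delta_\star$ by convexity alone, in all seminorms at once.

### 4.4. The Obstruction

Fix $a>1$ and let $\Pi$ range over the orthogonal projections of rank $m+1$. Consider the systems
$$A_\Pi=\Sigma_\Pi=a\Pi+a^{-1}(I-\Pi). \tag{4.7}$$
In this family, the $m$ final states are sufficient for $\Pi$. Up to a factor determined by the initial states, the mean of any estimator is then a mixture of functions that each see $\Pi$ only on an $m$-dimensional subspace. We construct a linear functional that annihilates all such functions. It does not annihilate the target, which involves $r$ directions from the initial states and $m-r+1$ more from $q$.

## 5. Conclusion and Future Work

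We determined the polynomial degree up to which a Gaussian linear system can be identified without bias when $d\ge 2m+2$. From rest, we showed that unbiased estimators attain the CLT risk in every norm after a nearly linear burn-in.

Three questions remain. The first is whether $A$ is estimable from linearly independent initial states when $(d-1)/2\le m<d$. The second concerns non-Gaussian noise. Given integrability, (4.6) stays unbiased for any centered i.i.d. noise, whereas Lemma 4.1 is specific to Gaussians. We do not know whether a single trajectory admits a distribution-free unbiased estimator. The third is the optimal dependence of the burn-in on $\varepsilon$ and $\tau$.

## Appendix A. Supporting Proofs for Unbiasedness

**Proof of Lemma 4.1.** Condition on the anchor and on all cell endpoints. By the Markov property, the interiors of the other cells are independent. By Gaussian conditioning, each is a bridge plus a linear function of its two endpoints, and this function is the same for all cells. Hence
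$$X_t=X_0M_t+X_kM_t'+\tilde B_t,$$
where $M_t,M_t'$ are deterministic and the rows of $(\tilde B_t)$ are conditionally i.i.d. bridges.

It follows that $B_t=U^\top\tilde B_t$. Orthonormal combinations of i.i.d. centered Gaussian vectors are i.i.d. with the same law. This conditional law does not depend on the conditioning variables, which proves independence. ∎

For $1\le i\le j$, let $G_{i,j}:=\Sigma_i(A^{j-i})^\top\Sigma_j^{-1}$. Then $G_{i,j}G_{j,j'}=G_{i,j'}$ and $G_{1,s}=K_s$.

**Lemma A.1.** *A bridge has the following properties.*

*(a) For $1\le t<k$ and $s=k-t$, given $b_1,\dots,b_t$, the vector $b_{t+1}$ is Gaussian with mean $(A-K_sA^s)b_t$ and a deterministic covariance $V_s\preceq\Sigma$.*

*(b) For $1\le j\le k-2$, given $b_{j+1},\dots,b_{k-1}$, the vector $b_j$ is Gaussian with mean $G_{j,j+1}b_{j+1}$ and covariance $R_j:=\Sigma_j-G_{j,j+1}\Sigma_{j+1}G_{j,j+1}^\top$.*

*(c) Let $H_s:=(A^s)^\top\Sigma_s^{-1}A^s$. For $1\le t<k$, the covariance $\Phi_t$ of $b_t$ satisfies $\Phi_t^{-1}=\Sigma_t^{-1}+H_{k-t}$. The precision matrix of $(b_\ell,b_{2\ell})$ is*
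$$Q=\begin{pmatrix}\Sigma_\ell^{-1}+H_\ell&-J^\top\\-J&\Sigma_\ell^{-1}+H_{k-2\ell}\end{pmatrix}.$$

**Proof.** Given the unconditioned trajectory up to time $t$, the pair $(x_{t+1},x_k)$ has means $Ax_t$ and $A^sx_t$. Its covariances are $\Sigma$ and $\Sigma_s$, and its cross-covariance is $\Sigma(A^{s-1})^\top$. Conditioning on $x_k=0$ gives (a), with $V_s=\Sigma-K_s\Sigma_sK_s^\top$.

By the Markov property, the law in (b) is that of $x_j$ given $x_{j+1}$ for a trajectory started at rest. Now use $\operatorname{Cov}(x_j,x_{j+1})=\Sigma_jA^\top$.

For (c), let $p_s(x,\cdot)$ be the density of $\mathsf N(A^sx,\Sigma_s)$. The two densities in question are proportional to $p_t(0,b)\,p_{k-t}(b,0)$ and $p_\ell(0,b)\,p_\ell(b,b')\,p_{k-2\ell}(b',0)$. Read off the quadratic forms. ∎

**Proof of Proposition 4.2.** We treat $\hat F_t$, $\hat J$ and $\hat K_s$ in turn.

By Lemmas 4.1 and A.1(a), given $B_1,\dots,B_t$,
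$$\operatorname{vec}\big(\hat F_t-A+K_{k-t}A^{k-t}\big)\sim\mathsf N\big(0,(B_t^\top B_t)^{-1}\otimes V_{k-t}\big). \tag{A.1}$$
By Fact D.1(a), $\hat F_t$ is square integrable, and (4.2) follows.

The same fact gives $\mathbb E(Y^\top Y)^{-1}=Q/(h-2d-1)$. So $\hat J$ has mean $J$, and it is square integrable because $h\ge2d+4$.

For $\hat K_s$, fix $y\in\mathbb R^d$ and let $P_j$ be the orthogonal projection onto the column space of $B_j'$. Define
$$\alpha_s:=B_s'(B_s'^\top B_s')^{-1}y,\qquad \alpha_j:=P_j\alpha_{j+1}\quad(j<s),\qquad \beta_j:=B_j'^\top\alpha_j .$$
Then $\beta_s=y$ and $\alpha_j=B_j'(B_j'^\top B_j')^{-1}\beta_j$. For $j<s$ we have $\beta_j=B_j'^\top\alpha_{j+1}=\hat G_j\beta_{j+1}$. Consequently
$$\beta_1=\hat K_sy,\qquad |\alpha_1|\le|\alpha_2|\le\dots\le|\alpha_s|. \tag{A.2}$$

Let $\mathcal H_j:=\sigma(B_j',\dots,B_{k-1}')$. By Lemma A.1(b), $B_j'=B_{j+1}'G_{j,j+1}^\top+Z_j$, where $Z_j$ has i.i.d. $\mathsf N(0,R_j)$ rows and is independent of $\mathcal H_{j+1}$. Hence
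$$\beta_j=G_{j,j+1}\beta_{j+1}+Z_j^\top\alpha_{j+1}. \tag{A.3}$$
The vector $\alpha_{j+1}$ is $\mathcal H_{j+1}$-measurable, and $\mathbb E|\alpha_{j+1}|^2\le\mathbb E|\alpha_s|^2<\infty$. So the last term of (A.3) is centered and square integrable. Iterating shows that $\hat K_s$ is square integrable with mean $K_s$.

By Lemma 4.1, the three factors $\hat K_s$, $y_sy_\ell^\top$ and $\hat J$ are independent. By (4.3), their product is square integrable with mean $K_sA^s$. Since $t\mapsto k-t$ permutes $\mathcal T$, these means cancel the shifts in (4.2). ∎

**Proof of Theorem 3.1(i).** Mixing the trajectories by a fixed $m\times m$ orthogonal matrix produces $m$ independent trajectories of the same system. We can choose the matrix so that $m-r$ of them start at rest.

Apply Proposition 4.2 to each of these separately, with $\ell=1$ and $k=3$. Condition (4.1) holds because $T+1\ge3(6d+9)$. We obtain $m-r$ independent unbiased estimators of $A$ with finite variance. A monomial of degree at most $m-r$ is estimated by taking each factor from a different estimator. ∎

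## Appendix B. Supporting Proofs for CLT Optimality

Write $|R|_\star:=\sqrt{mT}\,\|\Sigma^{-1/2}R\,\Gamma_T^{1/2}\|_F$. The matrix $\Delta_\star$ is a standard Gaussian vector for this Euclidean norm.

**Lemma B.1.** *Let $(\mathcal F_t)_{t\ge1}$ be a filtration, and let $D_t$ be finitely many random matrices, with $D_t$ measurable for $\mathcal F_{t+1}$. Suppose that, given $\mathcal F_t$, $\operatorname{vec}D_t$ is centered Gaussian with covariance at most $S_t$. Suppose also that the $S_t$ are $\mathcal F_1$-measurable and $\sum_tS_t\preceq\nu V_\star$. Then for any random matrix $R$ and any seminorm,*
$$\Big(\mathbb E\Big\|\sum_tD_t+R\Big\|^2\Big)^{1/2}\le\Big(\sqrt\nu+(\mathbb E|R|_\star^2)^{1/2}\Big)\sqrt\gamma .$$

**Proof.** By Jensen's inequality, increasing the covariance of a centered Gaussian vector increases the expectation of any convex function of it. Gaussian smoothing also preserves convexity. Conditionally on $\mathcal F_1$, we may therefore replace the $D_t$, from last to first, by independent $\mathsf N(0,S_t)$ vectors. This gives $\mathbb E\|\sum_tD_t\|^2\le\nu\gamma$.

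For a fixed $R\ne0$, write $\Delta_\star=gR/|R|_\star+\Delta'$, where $g$ is standard normal and $\Delta'$ is centered and independent of $g$. Jensen's inequality gives $\|R\|^2\le\gamma|R|_\star^2$. Conclude by Minkowski's inequality. ∎

A change of coordinates $x\mapsto Mx$ conjugates $A$ by $M$. In law, it also conjugates both estimators and $\Delta_\star$ by $M$. Since (3.1) concerns all seminorms, we may choose the coordinates freely.

### B.1. Stable Dynamics

Choose coordinates in which $\Sigma_\infty=I$. Then
$$\Sigma_t=I-A^t(A^t)^\top,\qquad\|A\|_{\rm op}\le1,\qquad\|A^t\|_{\rm op}\le4^{-\lfloor t/\tau\rfloor},\qquad\Gamma_T\preceq I.$$
If $\|A^t\|_{\rm op}^2$ and $\|A^{k-t}\|_{\rm op}^2$ are at most $\eta<1$, then Lemma A.1(c) gives
$$I\preceq\Phi_t^{-1}\preceq\tfrac{1+\eta}{1-\eta}\,I. \tag{B.1}$$

**Lemma B.2 (Contraction).** *If $\ell\ge\tau$ and $h\ge Cd$, then for $s\in\mathcal T$ and $y\in\mathbb R^d$,*
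$$\mathbb E|\Sigma^{-1/2}\hat K_sy|^2\le Ce^{-c\min\{\ell/\tau,\,h\}}|y|^2 .$$

**Proof.** We use the notation of (A.2) and (A.3). Put $L:=\min\{\lfloor\ell/\tau\rfloor,h\}$, so that $L\tau\le s$. For $j\in\{\tau,2\tau,\dots,L\tau\}$ and for $j=s$, (B.1) gives $\frac{15}{17}I\preceq\Phi_j\preceq I$. Also $\Phi_1\preceq\Sigma$. Define the events
$$\mathcal E_0:=\{\|B_1'\Sigma^{-1/2}\|_{\rm op}^2\le2h\},\qquad \mathcal E_j:=\{\tfrac h2I\preceq B_j'^\top B_j'\preceq2hI\}\quad(j=\tau,2\tau,\dots,L\tau).$$
By Fact D.1(b), their intersection $\mathcal E$ satisfies $\mathbb P(\mathcal E^c)\le2(h+1)e^{-ch}$.

Let $i=j-\tau$, where $j\in\{2\tau,\dots,L\tau\}$. Iterating (A.3) gives
$$\beta_i=G_{i,j}\beta_j+\sum_{t=i}^{j-1}G_{i,t}Z_t^\top\alpha_{t+1}.$$
Given $\mathcal H_j$, the summands are centered and orthogonal, and $|\alpha_{t+1}|\le|\alpha_j|$. Moreover, by telescoping,
$$\sum_{t=i}^{j-1}G_{i,t}R_tG_{i,t}^\top=\Sigma_i-G_{i,j}\Sigma_jG_{i,j}^\top\preceq I .$$
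Since $\|G_{i,j}\|_{\rm op}\le\frac14\cdot\frac{16}{15}$, we obtain
$$\mathbb E\big[|\beta_i|^2\mid\mathcal H_j\big]\le\tfrac{16}{225}|\beta_j|^2+d\,|\alpha_j|^2 .$$

On $\mathcal E_j$ we have $|\beta_j|^2\le2h|\alpha_j|^2$, and on $\mathcal E_i$ we have $|\alpha_i|^2\le2|\beta_i|^2/h$. So on $\mathcal E_j$, for $h\ge10d$,
$$\mathbb E\big[|\alpha_i|^2\mathbf 1_{\mathcal E_i}\mid\mathcal H_j\big]\le\big(\tfrac{64}{225}+\tfrac{2d}h\big)|\alpha_j|^2\le\tfrac12|\alpha_j|^2 .$$
Iterating and using (A.2) gives $\mathbb E[|\alpha_1|^2\mathbf 1_{\mathcal E}]\le2^{1-L}\mathbb E|\alpha_s|^2$.

Finally, $|\Sigma^{-1/2}\hat K_sy|\le\|B_1'\Sigma^{-1/2}\|_{\rm op}|\alpha_1|$ and $|\alpha_s|^2=y^\top(B_s'^\top B_s')^{-1}y$. Hölder's inequality and Fact D.1(c) give
$$\begin{aligned}\mathbb E|\Sigma^{-1/2}\hat K_sy|^2&\le2^{2-L}h\,\mathbb E|\alpha_s|^2+\mathbb E\big[\|B_1'\Sigma^{-1/2}\|_{\rm op}^2|\alpha_s|^2\mathbf 1_{\mathcal E^c}\big]\\&\le C\big(2^{-L}+\mathbb P(\mathcal E^c)^{1/2}\big)|y|^2,\end{aligned}$$
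which proves the claim. ∎

**Proof of Theorem 3.2(ii).** Take the constant in the hypothesis large relative to $C_0$. Then (4.5) gives
$$\ell\ge C_0\tau\lambda,\qquad k\le\delta T,\qquad mT/k\ge C_0(d+\lambda)/\delta^2 .$$
It follows that
$$n\ge(1-\delta)\frac{mT}{k}-2d-1\ge(1-2\delta)\frac{mT}{k},\qquad|\mathcal T|\ge(1-2\delta)k. \tag{B.2}$$
In particular (4.1) holds, and Proposition 4.2 gives unbiasedness at every $(A,\Sigma)$.

Both $d$ and $1/\delta$ are at most $mT$. Hence any quantity bounded by $C(mT)^Ce^{-cC_0\lambda}$, with $C,c$ independent of $C_0$, is at most $\delta^2$ once $C_0$ is large. We call such quantities *negligible*. One example is $\|A^\ell\|_{\rm op}^2$.

For $t\in\mathcal T$, put
$$D_t:=\frac{\hat F_t-\mathbb E\hat F_t}{|\mathcal T|},\qquad \mathcal G_t:=\Big\{(B_t^\top B_t)^{-1}\preceq\frac{1+4\delta}{n}I\Big\}.$$
By (B.1) with $\eta=\delta$ and Fact D.1(b), $\mathbb P(\mathcal G_t^c)\le2e^{-c\delta^2n}$. Decompose
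$$\hat A^{\rm br}-A=\sum_{t\in\mathcal T}D_t\mathbf 1_{\mathcal G_t}+R'+R'',$$
where $R':=\sum_tD_t\mathbf 1_{\mathcal G_t^c}$, and $R''$ is the second term of (4.4) minus its mean.

*The main term.* Let $\mathcal F_t:=\sigma(B_1,\dots,B_t)$. By (A.1), (B.2) and $I\preceq\Gamma_T^{-1}$, the increments $D_t\mathbf 1_{\mathcal G_t}$ satisfy the hypothesis of Lemma B.1 with
$$S_t=\frac{1+4\delta}{n|\mathcal T|^2}\,I\otimes\Sigma,\qquad\nu=\frac{1+4\delta}{1-4\delta}\le(1+5\delta)^2 .$$

*The term $R'$.* By orthogonality of the increments, (A.1) and Fact D.1(c),
$$\mathbb E|R'|_\star^2\le mTd\,\max_t\mathbb E\big[\operatorname{tr}(B_t^\top B_t)^{-1}\,\mathbf 1_{\mathcal G_t^c}\big]\le CmTd^2e^{-c\delta^2n}.$$
This is negligible.

*The term $R''$.* The diagonal blocks of $Q$ are at most $\frac{17}{15}I$, so $\|Q\|_{\rm op}\le3$. Fact D.1(c) then gives $\mathbb E\|\hat J\|_{\rm op}^2\le C$. Also $\mathbb E[|y_s|^2|y_\ell|^2]\le3d^2$. By independence and Lemma B.2,
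$$\mathbb E|R''|_\star^2\le mT\max_{s\in\mathcal T}\mathbb E\|\Sigma^{-1/2}\hat K_sy_sy_\ell^\top\hat J\|_F^2\le CmTd^2e^{-c\min\{\ell/\tau,\,h\}}.$$
This is negligible too.

Lemma B.1 now bounds the risk by $(1+7\delta)^2\gamma\le(1+\varepsilon)\gamma$. ∎

### B.2. Many Trajectories

**Proof of Theorem 3.2(i).** Choose coordinates in which $\sum_{t=1}^T\Sigma_t=I$. Then $V_\star=m^{-1}I\otimes\Sigma$ and $\sum_t\operatorname{tr}\Sigma_t=d$. The second identity will replace a union bound over $t$. Define the normalized Wishart matrices
$$\bar\Omega_t:=\Sigma_t^{-1/2}\Omega_t\Sigma_t^{-1/2},\qquad \bar\Psi_t:=m_1^{-1}\Sigma_t^{-1/2}\mathbf X_t^\top\mathbf X_t\Sigma_t^{-1/2}.$$

Let $\mathcal F_t$ be generated by the first $m_0$ trajectories and $\mathbf X_1,\dots,\mathbf X_t$. We have $\hat A^{\rm cs}-A=\sum_tD_t$, where
$$D_t:=(\mathbf X_{t+1}-\mathbf X_tA^\top)^\top\mathbf X_t(\mathbf X_t^\top\mathbf X_t)^{-1}\Omega_t\Omega^{-1}.$$
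Given $\mathcal F_t$, $\operatorname{vec}D_t$ is centered Gaussian with covariance
$$m_1^{-1}\big(\Omega^{-1}\Sigma_t^{1/2}\bar\Omega_t\bar\Psi_t^{-1}\bar\Omega_t\Sigma_t^{1/2}\Omega^{-1}\big)\otimes\Sigma. \tag{B.3}$$
Put $\rho_t:=\|\bar\Omega_t-I\|_{\rm op}$ and define
$$\mathcal G:=\{\|\Omega-I\|_{\rm op}\le2\delta\},\qquad\mathcal G_t:=\mathcal G\cap\{\rho_t\le\delta,\ \|\bar\Psi_t-I\|_{\rm op}\le\delta\}.$$

*The main term.* Since $m_1\ge(1-2\delta)m$, the increments $D_t\mathbf 1_{\mathcal G_t}$ satisfy the hypothesis of Lemma B.1 with
$$S_t=\frac{(1+\delta)^2\,\mathbf 1_{\mathcal G}}{(1-\delta)m_1}\,(\Omega^{-1}\Sigma_t\Omega^{-1})\otimes\Sigma,\qquad \nu=\frac{(1+\delta)^2}{(1-\delta)(1-2\delta)^3}\le(1+6\delta)^2 .$$

*The remainder.* The hypothesis gives $m_0,m_1\ge\delta m\ge Cd/\delta^2$. By Fact D.1(b,c) and Cauchy–Schwarz, $\mathbb E(\rho_t-\delta)_+\le Ce^{-c\delta^3m}$. Since $\pm(\Omega-I)\preceq\sum_t\rho_t\Sigma_t$, we have
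$$\|\Omega-I\|_{\rm op}\le\delta+\sum_t(\rho_t-\delta)_+\operatorname{tr}\Sigma_t .$$
Markov's inequality and Fact D.1(b) then give $\mathbb P(\mathcal G_t^c)\le Cd\,\delta^{-1}e^{-c\delta^3m}$ for each $t$.

For a unit vector $v$, the numbers $v^\top\Sigma_tv$ sum to one, and $v^\top\Omega v\ge\sum_t\lambda_{\min}(\bar\Omega_t)\,v^\top\Sigma_tv$. Jensen's inequality gives
$$\|\Omega^{-1}\|_{\rm op}\le\sum_t\|\bar\Omega_t^{-1}\|_{\rm op}\operatorname{tr}\Sigma_t,$$
and the right side has $L^{10}$ norm at most $Cd$.

Let $R:=\sum_tD_t\mathbf 1_{\mathcal G_t^c}$. By (B.3), Hölder's inequality and Fact D.1(c), each $D_t$ is square integrable, and
$$\begin{aligned}\mathbb E|R|_\star^2&\le\frac{md}{m_1}\sum_t\operatorname{tr}\Sigma_t\;\mathbb E\big[\|\Omega^{-1}\|_{\rm op}^2\|\bar\Omega_t\|_{\rm op}^2\|\bar\Psi_t^{-1}\|_{\rm op}\mathbf 1_{\mathcal G_t^c}\big]\\&\le Cd^4\max_t\mathbb P(\mathcal G_t^c)^{1/2}.\end{aligned}$$
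This is at most $\delta^2$, because $\delta^3m\ge C(d+\log(1/\delta))$.

The $D_t$ are integrable martingale differences, so $\hat A^{\rm cs}$ is unbiased. Lemma B.1 bounds its risk by $(1+7\delta)^2\gamma\le(1+\varepsilon)\gamma$. ∎

## Appendix C. Supporting Proofs for Impossibility

Let $\Pi$ be uniformly distributed on the orthogonal projections of rank $m+1$ in $\mathbb R^d$. Call a continuous function $F(\Pi)$ *$m$-local* if, for some subspace $\mathcal S$ with $\dim\mathcal S\le m$, it depends only on the numbers $u^\top\Pi v$ with $u,v\in\mathcal S$.

**Lemma C.1.** *Let $d\ge2m+2$, and let $u_1,\dots,u_{m+1}$ be orthonormal. There is a complex polynomial $\psi$ such that the functional $\Lambda(F):=\mathbb E[\psi(\Pi)F(\Pi)]$ satisfies:*

*(a) $\Lambda(F)=0$ for every $m$-local $F$;*

*(b) $\Lambda\big(\prod_{j=1}^{m+1}u_j^\top\Pi u_j\big)\ne0$.*

**Proof.** Let $V\in\mathbb C^{d\times(m+1)}$ have columns $v_j=e_j+\mathrm i\,e_{m+1+j}$. Then $V^\top V=0$, where the transpose involves no conjugation. Put $\psi(\Pi):=\det(V^\top\Pi V)$.

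(a) Let $F$ be $m$-local with subspace $\mathcal S$. Replacing $V$ by $VM$, with $M$ invertible, multiplies $\psi$ by $(\det M)^2$ and preserves $V^\top V=0$. Since $\dim\mathcal S<m+1$, we may thus assume that $v_1$ lies in the complexification of $\mathcal S^\perp$. Split each column as $v_j=v_j^{\mathcal S}+v_j^\perp$.

Let $O$ be Haar distributed on the orthogonal matrices that fix $\mathcal S$ pointwise. We have $F(O^\top\Pi O)=F(\Pi)$, and $O^\top \Pi O$ has the law of $\Pi$. Hence $\Lambda(F)=\mathbb E[\tilde\psi(\Pi)F(\Pi)]$, where
$$\tilde\psi(\Pi):=\mathbb E_O\det\big((OV)^\top\Pi\,(OV)\big).$$

Fix $\Pi$ and the $v_j^{\mathcal S}$. The right side is then a polynomial in $v_1^\perp,\dots,v_{m+1}^\perp$ that is invariant under the orthogonal group of $\mathcal S^\perp$. The first fundamental theorem of invariant theory [18] states that any such polynomial is a polynomial in the products $(v_i^\perp)^\top v_j^\perp$. This is a polynomial identity, so it also holds for complex vectors.

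Every product involving $v_1^\perp$ vanishes, since $(v_1^\perp)^\top v_j^\perp=v_1^\top v_j=0$. So $\tilde\psi(\Pi)$ is unchanged when $v_1$ is replaced by $0$. The determinant then vanishes, which proves (a).

(b) Suppose that the quantity in (b) is zero for every orthonormal frame. Diagonalize a real symmetric matrix $S$ and expand $(\operatorname{tr}\Pi S)^{m+1}$. Each term either involves at most $m$ eigenvectors, and so is $m$-local, or is a multiple of a product as in (b). Hence $\Lambda((\operatorname{tr}\Pi S)^{m+1})=0$ for every $S$.

Such powers span the homogeneous polynomials of degree $m+1$ on symmetric matrices, and the complex conjugate of $\psi$ is one of those polynomials. Thus $\mathbb E|\psi(\Pi)|^2=0$. But $\psi$ is continuous and equals $1$ at the projection onto the first $m+1$ coordinates, a contradiction.

So (b) holds for some frame. Multiplying $V$ on the left by a real orthogonal matrix preserves (a) and moves this frame to the prescribed one. ∎

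**Proof of Theorem 3.1(ii).** Write $x\in\mathbb R^{m(T+1)d}$ for the data. Suppose that $f(x)$ is unbiased for $q(A)$ for all $A$ in a nonempty open set $\mathcal A$ and all $\Sigma\succ0$.

*Step 1: unbiasedness extends to all $A$.* Fix $A_0\in\mathcal A$. Under $(A_0,\sigma^2I)$, the data are Gaussian with a fixed mean and with covariance $\sigma^2$ times a fixed positive definite matrix. Since $f$ is integrable for every $\sigma$,
$$\int|f(x)|\,e^{-\eta|x|^2}\,dx<\infty\qquad\text{for every }\eta>0. \tag{C.1}$$
Therefore $(M,b)\mapsto\int f(x)e^{-x^\top Mx+b^\top x}dx$ is holomorphic on $\{\operatorname{Re}M\succ0\}$. It follows that $\mathbb E_{A,\Sigma}f$ is defined and real analytic on the connected set of all pairs $(A,\Sigma)$ with $\Sigma\succ0$. It equals $q(A)$ on an open subset, hence everywhere.

*Step 2: restriction to the family (4.7).* Put $\theta:=(a-a^{-1})/2>0$. Then
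$$A_\Pi=a^{-1}I+2\theta\Pi,\qquad A_\Pi^{-1}=aI-2\theta\Pi .$$
Neither $A_\Pi+A_\Pi^{-1}$ nor $\det A_\Pi$ depends on $\Pi$. With $A=\Sigma=A_\Pi$, the quadratic form in the density of one trajectory is
$$\begin{aligned}\sum_{t=0}^T(x_{t+1}-Ax_t)^\top A^{-1}(x_{t+1}-Ax_t)={}&x_0^\top Ax_0+x_{T+1}^\top A^{-1}x_{T+1}\\&+(a+a^{-1})\sum_{t=1}^T|x_t|^2-2\sum_{t=0}^Tx_{t+1}^\top x_t .\end{aligned}$$
Let $\Xi_t:=\sum_{i=1}^mx_t^{(i)}x_t^{(i)\top}$. The joint density of the data is therefore
$$g_a(x)\exp\big(\theta\operatorname{tr}\Pi\Xi_{T+1}-\theta\operatorname{tr}\Pi\Xi_0\big),$$
where $g_a$ does not depend on $\Pi$. By Step 1,
$$q(A_\Pi)\,e^{\theta\operatorname{tr}\Pi\Xi_0}=\int f(x)\,g_a(x)\,e^{\theta\operatorname{tr}\Pi\Xi_{T+1}}\,dx\qquad\text{for all }\Pi. \tag{C.2}$$

*Step 3: applying the functional.* Write $\Xi_0=\sum_{j=1}^r\mu_ju_ju_j^\top$, with $\mu_j>0$ and $u_1,\dots,u_r$ orthonormal. Together with the vectors in the theorem, these form an orthonormal frame $u_1,\dots,u_{m+1}$. Let $\Lambda$ be the functional of Lemma C.1 for this frame.

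For each $x$, the matrix $\Xi_{T+1}$ has rank at most $m$, so the integrand in (C.2) is $m$-local. For fixed $a$, the family (4.7) is compact, so its densities are bounded by a constant multiple of $e^{-\eta|x|^2}$ for some $\eta>0$. By (C.1), Fubini's theorem applies, and $\Lambda$ annihilates the right side of (C.2).

With $\pi_j:=u_j^\top\Pi u_j$, the left side of (C.2) is
$$\prod_{j\le r}\big(1+(e^{\theta\mu_j\pi_j}-1)\big)\prod_{j>r}\big(a^{-1}+2\theta\pi_j\big).$$
Expand both products. Every term that omits some $\pi_j$ is $m$-local and is annihilated by $\Lambda$. Only one term remains, so
$$\begin{aligned}0&=\Lambda\Big(\prod_{j\le r}(e^{\theta\mu_j\pi_j}-1)\prod_{j>r}2\theta\pi_j\Big)\\&=\theta^{m+1}\,2^{m+1-r}\mu_1\cdots\mu_r\;\Lambda(\pi_1\cdots\pi_{m+1})+O(\theta^{m+2}).\end{aligned}$$
This holds for every $a>1$. Dividing by $\theta^{m+1}$ and letting $a\downarrow1$ contradicts Lemma C.1(b). ∎

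## Appendix D. Standard Technical Facts

**Fact D.1.** *Let $Z\in\mathbb R^{n\times p}$ have i.i.d. standard normal entries, and let $W:=Z^\top Z$.*

*(a) If $n\ge p+2$, then $\mathbb EW^{-1}=I/(n-p-1)$. If $n\ge p+4$, then $W^{-1}$ is square integrable.*

*(b) If $\delta\in(0,1)$ and $n\ge Cp/\delta^2$, then $\mathbb P(\|W/n-I\|_{\rm op}>\delta)\le2e^{-c\delta^2n}$.*

*(c) If $n\ge Cp$, then $\|W/n\|_{\rm op}$ and $\|nW^{-1}\|_{\rm op}$ have $L^{10}$ norms at most $C$.*

Part (a) is in [19]. Part (b) and the first bound in (c) follow from [20, Theorem 4.6.1]. The second bound in (c) follows by integrating the tail estimate
$$\mathbb P\Big(\|W^{-1}\|_{\rm op}^{1/2}\ge\frac{e\sqrt n}{n-p+1}\,t\Big)\le t^{-(n-p+1)},\qquad t\ge1,\quad n\ge p+4,$$
from [21, Proposition 10.4].
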